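# Web Privacy Over Time: A Sharp Worst-Case Threshold for Obfuscating Markov Query Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— People search in sessions, and each query says something about the next. Query obfuscation hides every query in a block of $N$ queries. We study what it can guarantee against an adversary who sees all the blocks of a stream and later learns all the other queries. The user is a known Markov chain of order $m$ on a finite query space. Each query has min-entropy at least $H$, and queries $j$ steps apart share at most $\iota_j$ bits, pointwise and given the queries between them. We show that the worst case is governed by $\Gamma(N)=\sum_j\iota_j(1+N+\dots+N^j)$. Let $H$ grow with $m$ and the ratios $\iota_j/H$ fixed and $0<\Gamma(1)<H$. First, if $\Gamma(N)<H$, an obfuscator that sees $m$ queries ahead holds every adversary to success probability $1/N+o(1)$, for every such user and every stream length. Second, this is sharp for randomly drawn users and streams of subexponential length. No obfuscator reaches $1/N$ when $\Gamma(N)>H$, and no subexponential block size gains more than a factor depending on $m$. Third, for the same users, real-time obfuscators give vanishing protection when $N\le2^{(1-\epsilon)\sum_j\iota_j}$. For $m=1$, we obtain the optimal worst-case guarantee up to constant factors, with and without look-ahead, at all block sizes away from two critical exponents.**

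***Index Terms*— Privacy, obfuscation, Markov chains, knockoffs.**

## I. Introduction

A search for a symptom is followed by a search for a diagnosis, and then by one for a clinic. A visit to one website triggers requests to several others. Whoever records this activity can use each query to interpret its neighbors.

Query obfuscators try to protect users by sending artificial queries along with the real ones. Many have been broken [1], and dependence between queries is a known weakness. Herrmann et al., for instance, showed that it undermines DNS obfuscation with random decoys [2]. The usual remedy is to imitate whole sessions or trajectories [2], [3], [4]. This remedy is fragile. If the traffic consists of $N$ separate plausible streams, then one query that becomes known, through a click or a later leak, exposes the real stream.

Houssiau, Liénart, Hendrickx and de Montjoye [5] gave query obfuscation an adversarial foundation. They defined three games (indistinguishability, coverage and imprecision) and argued that guarantees must be *future-proof*, that is, survive information that the adversary acquires later. Their theorems concern a single query. They leave open the case of a Markovian user facing an adversary who knows earlier, and possibly later, queries [5, Sec. VII-D].

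This case has a difficulty of its own. A decoy must fit the neighboring real queries, or it is discarded once they leak. But a decoy that fits only the real neighbors reveals which neighbors are real. Decoys must therefore also fit each other, and it is not clear that this can be sustained along a stream.

### A. Our Contributions

We determine when it can, in the worst case over Markov users with given parameters $H,\iota_1,\dots,\iota_m$ (Definition 1). Let

$$I=\sum_{j=1}^m\iota_j,\qquad \Gamma(N)=\sum_{j=1}^m\iota_j\,(1+N+\dots+N^j),$$

and let $N^*$ be the largest $N$ with $\Gamma(N)<H$. For $m=1$, this condition reads $N+1<H/I$.

First, we show that for $N\le N^*$, every user has an obfuscator with a look-ahead of $m$ queries whose guarantee is $1/N$ plus an explicit error (Theorem 1). For fixed $N$ and $m$, the error is exponentially small in $H-\Gamma(N)$, whatever the length of the stream. Under analogous conditions on topics, we obtain coverage and imprecision as well (Proposition 2). The sampler is a known construction of multiple knockoffs [6], [7]. Our contribution is an inequality showing that its outputs do not collapse onto the real query (Lemma 1).

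Second, we prove matching lower bounds for randomly drawn users, in the large-$H$ regime of Section IV-A. The guarantee $1/N$ is unattainable when $\Gamma(N)>H$ (Theorem 2). With subexponential blocks, some query in every $m+1$ is identified with probability $\Omega_m(1/N^*)$ (Theorem 3). Both bounds hold even if the obfuscator knows the whole stream in advance.

Third, we show that for these users, real-time obfuscation fails until blocks are exponentially large (Theorem 4). We give real-time obfuscators that match this exponent when $m=1$ (Theorem 5). Table I collects the results for that case.

**TABLE I.** First-order users, with $H\to\infty$, $H/I>2$ fixed, and stream length $3\le T\le2^{o(H)}$. Entries give the adversary's limiting success probability on the worst query, under the best obfuscator. Upper bounds hold for all users, and lower bounds for typical random users. Constants depend only on $\epsilon$.

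| Block size | Real time | Any look-ahead $\ge1$ |
|---|---|---|
| $N\le N^*$ | $1$ | $1/N$ |
| $N^*<N\le2^{(1-\epsilon)I}$ | $1$ | $\Theta(I/H)$ |
| $2^{(1+\epsilon)I}\le N\le2^{(2-\epsilon)I}$ | $\Theta(I/H)$ | $\Theta(I/H)$ |
| $N\ge2^{(2+\epsilon)I}$ | $0$ | $0$ |

## II. Obfuscator and Adversary Model

### A. Setup and Assumptions

As in [5], the adversary is passive, is computationally unbounded, and knows both the obfuscator and the distribution of the user. The obfuscator also knows this distribution. The query space $\mathcal Q$ is finite, has at least $N$ elements, and carries a semantic distance $d_S$. Logarithms are in base 2.

### B. Formal Model

A *user* is a Markov chain $X=(X_1,\dots,X_T)$ of order $m\ge1$ on $\mathcal Q$, whose transitions may depend on time. We write $\pi_t$ for the law of $X_t$, $X_{a..b}$ for $(X_a,\dots,X_b)$, and $X_{-t}$ for all queries except $X_t$.

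An *obfuscator* outputs random blocks $Z=(Z_1,\dots,Z_T)$, where $Z_t$ is a set of $N$ queries containing $X_t$. It has *look-ahead* $\ell$ if, for every $t$, $Z_{\le t}$ is independent of $X_{>t+\ell}$ given $X_{\le t+\ell}$. It is *real-time* if $\ell=0$.

Our constructions produce tuples that may contain repeats. The block actually sent is the set of entries, padded to size $N$ by a fixed rule. We analyze an adversary who sees the tuple, which can only help them.

### C. Privacy Games

In the games at position $t$, the adversary receives all of $Z$ and all of $X_{-t}$. We consider the optimal success probabilities in the three games of [5]:

1) *Indistinguishability* ($\alpha_t$): the adversary must output $X_t$.
2) *Coverage* ($\alpha_t^{cov}$): the adversary must output a query within distance $R$ of $X_t$.
3) *Imprecision* ($\alpha_t^{imp}$): the adversary also receives a uniform element of the ball $B[X_t,R]$, and must output $X_t$.

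Random guessing gives $\alpha_t\ge1/N$. Coverage with $R=0$ is indistinguishability.

### D. Dependence Profiles

The *information density* of $A$ and $B$ given $C$ is the random variable

$$i(A;B\mid C)=\log\frac{P(A,B\mid C)}{P(A\mid C)P(B\mid C)},$$

evaluated at the realized values. Its mean is the conditional mutual information. It satisfies the chain rule pointwise, and $\mathbb E\,2^{-i}\le1$.

*Definition 1 (Profile):* A user has profile $(H;\iota_1,\dots,\iota_m)$, with all $\iota_j\ge0$, if $\pi_t(x)\le2^{-H}$ for all $t,x$, and almost surely

$$i(X_s;X_{s+j}\mid X_{s+1..s+j-1})\le\iota_j\quad\text{for all } s \text{ and } j\le m. \tag{1}$$

For $m=1$, this says that a query makes no follow-up more than $2^I$ times likelier than it is a priori. For $j>m$, the left side of (1) is zero. Writing $\delta_j=\iota_j+\dots+\iota_m$, the chain rule gives

$$i(X_s;X_{\ge s+j}\mid X_{s+1..s+j-1})\le\delta_j. \tag{2}$$

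Note that $\Gamma(N)=\delta_1+\sum_{j=1}^mN^j\delta_j$.

## III. Meeting the Requirements

### A. The Resampling Obfuscator

The following is the sequential sampler of Candès et al. [6], in the multiple version of Roquero Gimenez and Zou [7], with each block shuffled.

*Definition 2 (Resampling Obfuscator):* For $t=1,\dots,T$, let $U_t=(Z_{<t},X_{>t})$, and let $\rho_t$ be the conditional law of $X_t$ given $U_t$. Draw $J_t$ uniformly in $\{1,\dots,N\}$. Put $X_t$ in position $J_t$ of $Z_t$, and fill the other positions with independent samples from $\rho_t$.

Given $U_t$, the entries of $Z_t$ are thus independent with law $\rho_t$, and independent of $J_t$. The next proposition restates known exchangeability and locality properties [6], [7], [8] in our setting.

*Proposition 1:* The resampling obfuscator has look-ahead $m$. Given $Z$ and $X_{-t}$, the index $J_t$ is uniform.

*Proof:* Assume by induction that $Z_{<t}$ is generated from $X_{\le t+m-1}$ and independent randomness. By the Markov property,

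$$X_{\ge t+m}\text{ is independent of }Z_{<t}\text{ given }X_{t..t+m-1}. \tag{3}$$

Hence $P(Z_{<t},X_{\ge t})$ equals

$$P(Z_{<t},X_{t..t+m-1})\,P(X_{t+m}\mid X_{t..t+m-1})\,P(X_{>t+m}\mid X_{t+1..t+m}).$$

The last factor does not involve $X_t$. So $\rho_t$ depends only on $Z_{<t}$ and $X_{t+1..t+m}$, which continues the induction.

Next, assume by induction that $J_{<t}$ is uniform and independent of $(Z_{<t},X_{\ge t})$. Step $t$ uses only the latter pair and fresh randomness, so $J_{<t}$ is independent of $(J_t,Z_{\le t},X_{>t})$. Moreover, $J_t$ is independent of $(Z_t,U_t)$. Thus $J_{\le t}$ is uniform and independent of $(Z_{\le t},X_{>t})$. At $t=T$, the indices are independent and uniform given $Z$. Since $X_{-t}$ is a function of $Z$ and the other indices, the claim follows. □

Proposition 1 alone gives no privacy: it also holds if every block repeats the real query $N$ times. The danger is that $\rho_t$ degenerates as earlier blocks accumulate.

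### B. Information Does Not Accumulate

Say that a random variable $V$ has *type* $(a,b)$, for $b>0$, if $\mathbb E\,2^{(V-a)/b}\le1$. Say that it has type $(a,0)$ if $V\le a$ almost surely. We use three facts.

1) By Hölder's inequality, types add when variables are added, whatever their dependence.
2) By Jensen's inequality, $a$ and $b$ may be increased.
3) If $A$ has law $P$ and $P'$ is another law, then $-\log(P(A)/P'(A))$ has type $(0,1)$. The same holds for conditional laws, and in particular for the negative of an information density.

Write $K=1+N+\dots+N^m$.

*Lemma 1:* Under the resampling obfuscator, $i(X_t;U_t)$ has type $(\Gamma(N),K)$ for every $t$. If (1) is only assumed in expectation, then $\mathbb E\,i(X_t;U_t)\le\Gamma(N)$.

*Proof:* Fix $t$ and let $Y=X_{\ge t}$. For $0\le j\le j_0=\min(m,t-1)$, define

$$G_j=i(Y;Z_{<t-j}\mid X_{t-j..t-1}).$$

We have $G_{j_0}=0$, either by (3) or because $Z_{<1}$ is empty.

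Now let $1\le j\le j_0$, $s=t-j$, $A=Z_{<s}$ and $M=X_{s+1..t-1}$, so that $U_s=(A,M,Y)$. Put

$$S=i(Y;A\mid M),\qquad F=i(Y;X_s,A\mid M)=i(Y;X_s\mid M)+G_j.$$

By (2), $F\le\delta_j+G_j$. Let $\psi$ be the law of $X_s$ given $(A,M)$. The chain rule gives $\log(\rho_s(X_s)/\psi(X_s))=F-S$.

The variable $F$ is a function of $(X_s,U_s)$. Let $F_k$ be the same function evaluated at $(Z_{s,k},U_s)$, where $Z_{s,k}$ is the $k$th entry of $Z_s$. Each $F_k$ has the same law as $F$. Since $P(Z_s\mid U_s)=\prod_k\rho_s(Z_{s,k})$, we have

$$i(Y;Z_s\mid A,M)=\sum_{k=1}^N(F_k-S)-S',\qquad S'=\log\frac{P(Z_s\mid A,M)}{\prod_k\psi(Z_{s,k})}.$$

Adding $S$ to both sides yields

$$G_{j-1}=\sum_{k=1}^NF_k-(N-1)S-S'. \tag{4}$$

Both $-S$ and $-S'$ have type $(0,1)$. So if $G_j$ has type $(a,b)$, then $G_{j-1}$ has type $(N(a+\delta_j),N(b+1))$. It follows that $G_0$ has type $(\sum_{j=1}^mN^j\delta_j,\,K-1)$. Finally,

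$$i(X_t;U_t)=i(X_t;X_{>t})+G_0-i(X_{>t};Z_{<t}). \tag{5}$$

The first term is at most $\delta_1$, and the last, with its sign, has type $(0,1)$. This proves the first claim.

For the second, take expectations in (2), (4) and (5). Every subtracted term has nonnegative mean. □

### C. Indistinguishability and Coverage

*Theorem 1:* Consider a user with profile $(H;\iota_1,\dots,\iota_m)$. Suppose that every ball of radius $2R$ has $\pi_t$-probability at most $2^{-H_R}$. Then the resampling obfuscator satisfies

$$\alpha_t^{cov}\le\frac1N+\frac{N-1}2\,2^{-(H_R-\Gamma(N))/(K+1)}.$$

If (1) is only assumed in expectation, and $H_R>\log N$, then

$$\alpha_t^{cov}\le\frac1N+\frac{\Gamma(N)+1}{H_R-\log N}.$$

Taking $R=0$, both bounds hold for $\alpha_t$ with $H$ in place of $H_R$.

*Proof:* Call two entries of $Z_t$ *close* if they are within distance $2R$. By Proposition 1, a guess $y$ wins with probability $r/N$, where $r$ is the number of entries in $B[y,R]$. These entries are pairwise close, so $r$ is at most one plus the number of close pairs.

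Let $w=\rho_t/\pi_t$. For every ball $B$ of radius $2R$, Hölder's inequality gives

$$\rho_t(B)\le\Big(\sum_x\rho_t(x)w(x)^{1/K}\Big)^{K/(K+1)}2^{-H_R/(K+1)}.$$

By Lemma 1, the sum has mean at most $2^{\Gamma(N)/K}$. By Jensen's inequality,

$$\mathbb E\max_B\rho_t(B)\le2^{(\Gamma(N)-H_R)/(K+1)}. \tag{6}$$

Two given entries are independent given $U_t$, so (6) bounds the probability that they are close. Summing over the $\binom N2$ pairs gives the first bound.

For the second, let $p$ be the probability that $X_t$ is close to a decoy. As $J_t$ is uniform and independent of $Z_t$, the expected number of entries close to another entry is $Np$. Hence $\alpha^{cov}_t\le1/N+p$.

The decoys are generated from $U_t$, so their mutual information with $X_t$ is at most $\Gamma(N)$. If they were independent of $X_t$, the same event would have probability at most $N2^{-H_R}$. Data processing, applied to the indicator of this event, gives $p\,(H_R-\log N)\le\Gamma(N)+1$. □

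The second bound is weaker, but it only involves ordinary conditional mutual informations. It therefore applies to users who occasionally issue very predictable queries.

### D. Imprecision

For one query and perfect indistinguishability, Houssiau et al. prove that $\alpha^{cov}\alpha^{imp}\ge1/N$ [5, Thm. 2]. When topics form a partition, this product can be approached at every position of a stream simultaneously.

*Proposition 2:* Suppose that the balls $\tau(x)=B[x,R]$ are the classes of a partition of $\mathcal Q$. Consider a user satisfying (1), with $\pi_t(\tau(x))\le2^{-H'}$ and $\pi_t(x\mid\tau(x))\le2^{-H'}$ throughout. For every factorization $N=N_1N_2$, some obfuscator with look-ahead $m$ has

$$\alpha_t\le\frac1N+\eta,\qquad\alpha_t^{cov}\le\frac1{N_1}+\eta,\qquad\alpha_t^{imp}\le\frac1{N_2}+\eta$$

for all $t$, where $\eta=N^2\,2^{-(H'-\Gamma(N))/(2K+1)}$.

*Proof:* Change the law of $Z_t$ given $U_t$ as follows. Draw topics $\theta_1,\dots,\theta_{N_1}$ independently according to $\rho_t$. For each $g$, draw a group of $N_2$ independent queries from $\rho_t(\cdot\mid\theta_g)$. Every entry has law $\rho_t$. The obfuscator can therefore draw $J_t$ uniformly and sample this law conditioned on $Z_{t,J_t}=X_t$. Proposition 1 holds with the same proof.

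The new block law is $\prod_k\rho_t(Z_{t,k})/\prod_g\rho_t(\theta_g)^{N_2-1}$. In Lemma 1, take the analogous law built from $\psi$ as the denominator of $S'$. Then (4) gains the term

$$-(N_2-1)\sum_g\log\big(\rho_s(\theta_g)/\psi(\theta_g)\big),$$

which has type $(0,N)$. So $i(X_t;U_t)$ has type $(\Gamma(N),2K)$. As in (6), two given groups share a topic with probability at most $\eta/N^2$.

Two given entries of one group coincide with probability $\mathbb E\,q$, where $q=\rho_t(X_t\mid\tau(X_t))$. Now

$$\log q=\log\pi_t(X_t\mid\tau(X_t))+i(X_t;U_t)-i(\tau(X_t);U_t)$$

has type $(\Gamma(N)-H',2K+1)$. Hence $\mathbb E\,q\le\mathbb E\,q^{1/(2K+1)}\le\eta/N^2$.

Except with probability $\eta$, the block thus has $N_1$ distinct topics with $N_2$ distinct queries in each. The three bounds follow because $J_t$ is uniform. □

## IV. The Threshold Is Sharp

### A. Random Users

Let $|\mathcal Q|=2^H$ and $H\to\infty$. We keep $m$ and the ratios $\iota_j/H$ fixed, and assume $0<\Gamma(1)<H$ and $T\le2^{o(H)}$. In particular, $2I<H$.

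A *window of span $j$* is a set of $j+1$ consecutive positions, where $1\le j\le m$. For each such window, declare each tuple in $\mathcal Q^{j+1}$ *allowed* with probability $2^{-\iota_j}$, all choices being independent. A sequence on an interval of positions is *valid* if it is allowed on every window inside that interval.

The *random user* is uniform over the valid streams, and is a Markov chain of order $m$. A property is *typical* if it holds with probability tending to one over the allowed sets. Obfuscators may depend on these sets.

*Lemma 2:* A typical random user has the following properties, with uniform $o(1)$ terms.

(a) Every valid sequence on an interval of length $L$ has probability $(1+o(1))\,2^{-LH+\sum_j(L-j)_+\iota_j}$.

(b) Given any valid value of $X_{<t+j}$ and any $x\ne X_t$, the tuple $(x,X_{t+1..t+j})$ is allowed on $\{t,\dots,t+j\}$ with probability $(1+o(1))2^{-\iota_j}$.

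*Proof:* Given a sequence on an interval, count the queries that can be appended at a given end so that all new windows are allowed. For (b), also count the right extensions that make the additional tuple allowed. Each count is binomial, with mean at least $2^{H-2I}$. Each is specified by $O(1)$ positions and at most $m+1$ queries, so there are $2^{O(H)}$ counts. By the Chernoff bound, they are typically all within a factor $1\pm2^{-\Omega(H)}$ of their means.

Extend sequences one query at a time. The errors multiply to $1+o(1)$, because $T\le2^{o(H)}$. All valid sequences on an interval therefore have the same number of completions, up to this factor, and there are $(1+o(1))2^{LH-\sum_j(L-j)_+\iota_j}$ of them. This gives (a). By (a), $X_{t+j}$ is conditionally uniform over the valid extensions up to a factor $1+o(1)$, which gives (b). □

Substituting (a) into (1) shows that a typical random user has profile $(H-o(1);\iota_1+o(1),\dots,\iota_m+o(1))$. Theorem 1 therefore gives $\alpha_t\to1/N$ for every $N\le N^*$.

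### B. Beyond the Threshold

*Theorem 2 (Sharp Threshold):* Fix $N$ with $\Gamma(N)>H$, and an integer $L>m\Gamma(N)/(\Gamma(N)-H)$. For a typical random user, every obfuscator of block size $N$, with any look-ahead, satisfies

$$\sum_t\Big(\alpha_t-\frac1N\Big)\ge(1-o(1))\,N^{-m-2},$$

where the sum is over any $L$ consecutive positions.

*Proof:* A *box* on these positions is a product of $L$ sets of $N$ queries. Call it *full* if all its $N^L$ sequences are valid. The expected number of full boxes is at most $2^{NLH-\sum_j(L-j)N^{j+1}\iota_j}$. By Lemma 2(a), each has probability at most $2N^L\,2^{-LH+\sum_j(L-j)\iota_j}$ under the user. The two exponents add up to

$$(N-1)LH-\sum_j(L-j)(N^{j+1}-1)\iota_j\le(N-1)\big(LH-(L-m)\Gamma(N)\big)=-\Omega(H).$$

Apply Markov's inequality and a union bound over intervals. Typically, on every interval, the real queries lie in some full box with probability $o(1)$. So the box formed by the blocks is full with probability $o(1)$.

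Condition on a value of $Z$ for which it is not full. Then there is a window $W$ such that $\prod_{t\in W}Z_t$ contains a forbidden tuple. The posterior $\mu$ of $X_W$ vanishes at that tuple, and is at least $N^{-m-1}$ at another.

A *line in direction $t$* consists of the $N$ tuples of this product that have given values outside $t$. The adversary can play the maximizer of $\mu$ on the line determined by $X_{-t}$. Their advantage over $1/N$ is then

$$\sum_{\text{lines}}(\max\mu-\operatorname{mean}\mu)\ge\frac1N\sum_{\text{lines}}(\max\mu-\min\mu).$$

Our two tuples are joined by a path using at most one line in each direction. The advantages at the positions of $W$ thus sum to at least $N^{-m-2}$. The optimal advantage at every other position is nonnegative. Averaging over $Z$ concludes the proof. □

### C. Larger Blocks Barely Help

A designer could give up on the value $1/N$ and send far more than $N^*$ queries. We now show how little this achieves.

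*Lemma 3:* Fix $\epsilon>0$ and $d\le m+1$, and let $C=\lceil(2m+2)/\epsilon\rceil$. Let $E\subseteq\mathcal Q^d$ contain each tuple independently with probability $2^{-\kappa}$. Except with probability $O(2^{-(2m+1)H})$, all sets $A_1,\dots,A_d\subseteq\mathcal Q$ satisfy

$$\Big|E\cap\prod_rA_r\Big|\le C\sum_r|A_r|+2^{\epsilon H-\kappa}\prod_r|A_r|.$$

*Proof:* Let $v=\sum_r|A_r|$. The right side is at least $Cv$, and at least $2^{\epsilon H}$ times the mean of the left side. By the Chernoff bound, it is exceeded with probability at most $(e2^{-\epsilon H})^{Cv}$. There are at most $(d2^H)^v$ choices of sets of total size $v$. Sum over $v\ge1$. □

We use Hall's theorem in the following form (cf. [9]). Give each pair (position, query) an integer capacity. Suppose that every subfamily of a family of tuples has size at most the total capacity of the pairs it uses. Then each tuple can be assigned to one of its own pairs without exceeding any capacity.

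*Theorem 3 (Saturation):* There is a constant $c_m>0$, depending only on $m$, such that the following holds for a typical random user and every obfuscator, with any look-ahead.

(a) If $\log N=o(H)$, then $\sum_t\alpha_t\ge c_m/N^*$ over any $m+1$ consecutive positions.

(b) If $\log N\le\Gamma(1)-\gamma H$ for a fixed $\gamma>0$, then $\sum_t\alpha_t\ge c_m\gamma$ over any $2m+1$ consecutive positions.

*Proof of (a):* We have $H\le\Gamma(N^*+1)\le\sum_j2\iota_j(N^*+1)^j$. So some $j$ has $2\iota_j(N^*+1)^j\ge2^{-j}H$, and for this $j$,

$$(\iota_j/H)^{1/j}\ge1/(8N^*). \tag{7}$$

Apply Lemma 3 to all windows of span $j$, with $\epsilon=\iota_j/(2H)$, and fix such a window $W$ among the given positions. For large $H$, we have $N^j2^{-\iota_j/2}\le1$. Any sets $A_r\subseteq Z_r$, for $r\in W$, then span at most $C'\sum_r|A_r|$ allowed tuples, where

$$C'=C+1\le(4m+5)H/\iota_j.$$

As a function of $Z$, assign the allowed tuples of $\prod_{r\in W}Z_r$ to their pairs, with capacity $C'$. Let $\mathcal E_r$ be the event that $X_W$ is assigned to its pair at position $r$, and let $p_r$ be its probability. Then $\sum_rp_r=1$.

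Fix $r$ and let $\mu=P(X_{W\setminus r}\mid Z,X_r)$, evaluated at the real queries. Given $Z$ and $X_r$, at most $C'$ tuples realize $\mathcal E_r$. Hence $\mathbb E[\mathbf 1_{\mathcal E_r}/\mu]\le C'$. By Hölder's inequality,

$$p_r\le(\mathbb E\,\mu^{1/j})^{j/(j+1)}\,C'^{\,1/(j+1)}.$$

By the chain rule, $\mu=\prod_{s\in W\setminus r}\mu_s$, where $\mu_s$ is the posterior probability of the real $X_s$ given $Z$ and some other queries. An adversary who samples from this posterior wins with probability $\mathbb E\,\mu_s$. The inequality of arithmetic and geometric means then gives

$$\sum_{s\in W\setminus r}\alpha_s\ge j\,\mathbb E\,\mu^{1/j}\ge j\,p_r^{1+1/j}\,C'^{-1/j}.$$

Sum over $r$, and use $\sum_rp_r^{1+1/j}\ge(j+1)^{-1/j}\ge1/2$. With (7), we obtain

$$\sum_{s\in W}\alpha_s\ge\frac{C'^{-1/j}}2\ge\frac1{16(4m+5)N^*}.$$

*Proof of (b):* Let $t$ be the middle position, and $s_1,\dots,s_{2m}$ the others. Charge each window containing $t$ to the last $s_k$ that it contains. Let $\kappa_k$ be the sum of the values $\iota_j$ of the windows charged to $s_k$. As $t$ lies in $j+1$ windows of span $j$, we have $\sum_k\kappa_k=\Gamma(1)$.

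Fix queries at $s_1,\dots,s_{k-1}$. Join a query $x$ at $t$ to a query $y$ at $s_k$ if all windows charged to $s_k$ are then allowed. This bipartite graph has independent edges of probability $2^{-\kappa_k}$. There are at most $2mT\,2^{(2m-1)H}$ such graphs, so typically they all satisfy Lemma 3 with $\epsilon=\gamma/(2m)$. Put

$$f_k=\min(1,2^{\epsilon H-\kappa_k}),\qquad n_0=N,\qquad n_k=C+\lceil f_kn_{k-1}\rceil.$$

We build lists $\Lambda_k$ of at most $n_k$ candidates for $X_t$, depending only on $Z$ and $X_{s_1},\dots,X_{s_k}$. Start with $\Lambda_0=Z_t$. At step $k$, take the graph defined by the real queries at $s_1,\dots,s_{k-1}$. Any $A\subseteq\Lambda_{k-1}$ and $B\subseteq\mathcal Q$ span at most $C|A|+n_k|B|$ edges. Assign the edges between $\Lambda_{k-1}$ and $\mathcal Q$ to their endpoints, with capacity $C$ at position $t$ and $n_k$ at position $s_k$. Let $\Lambda_k$ consist of those $x$ whose edge to $X_{s_k}$ exists and is assigned to $X_{s_k}$.

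If $X_t\in\Lambda_{k-1}$, then $(X_t,X_{s_k})$ is one of these edges. So either $X_t\in\Lambda_k$, or this edge is assigned to $X_t$. In the latter case, $X_{s_k}$ lies in a list of at most $C$ queries that can be computed from $Z$ and $X_{-s_k}$. The last list has size at most

$$n_{2m}\le2m(C+1)+N2^{2m\epsilon H-\Gamma(1)}\le2m(C+1)+1.$$

Thus at least one of the $2m+1$ real queries always lies in a list of at most this size that its adversary can compute. Guessing uniformly in each list gives $\sum_s\alpha_s\ge1/(2m(C+1)+1)\ge c_m\gamma$. □

*Assumptions:* Theorems 2 and 3 show that no essentially better guarantee follows from the profile alone. A particular user, for instance one with many interchangeable queries, may be easier to protect. The time dependence of the random user is not essential. Tagging queries with their positions and concatenating independent sessions, with a uniform initial phase, gives a stationary user whose profile differs by $\log T=o(H)$.

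## V. Obfuscation in Real Time

### A. Threading the Blocks

A real-time obfuscator commits to its decoys before the user chooses the follow-up queries. Those queries then act as a test that the decoys could not prepare for.

For $t\le T-m$, let $\lambda_t(x)$ be the likelihood of the observed follow-ups $X_{t+1..t+m}$ given that the query at $t$ is $x$. We set it to zero if $\pi_t(x)=0$. For a look-ahead $\ell$, define the *confusability* of the user as

$$\beta_R=\max_{t\le T-m}\ \mathbb E\max_{x:\,d_S(x,X_t)>R}\ \mathbb P\big[\lambda_t(x)\ge\lambda_t(X_t)\mid X_{\le t+\ell}\big].$$

For $m=1$ and $\ell=0$, this is at most the largest overlap $\sum_y\min(P(y\mid x),P(y\mid x'))$ between the follow-up distributions of two queries more than $R$ apart.

*Theorem 4:* For every user and every obfuscator with look-ahead $\ell$:

(a) $\alpha_t^{cov}\ge1-(N-1)\beta_R$ for all $t\le T-m$.

(b) From $Z$ alone, one can compute at most $N^m$ streams that include $X$ with probability at least $1-TN\beta_0$.

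(c) An adversary who guesses each $X_t$ from $Z$ and the earlier queries alone is right on an expected fraction at least $1-TN\beta_0-(m\log N)/T$ of the positions.

For a typical random user and $\ell<m$, we have $\beta_0\le(1+o(1))\,2^{-(\iota_{\ell+1}+\dots+\iota_m)}$.

*Proof:* Let the adversary output a maximizer of $\lambda_t$ over $Z_t$, with a fixed rule for ties. They lose only if a decoy $x$ more than $R$ away from $X_t$ has $\lambda_t(x)\ge\lambda_t(X_t)$. Given $X_{\le t+\ell}$, the block $Z_t$ is independent of the later queries. A union bound over the decoys gives (a).

For (b), try all $N^m$ choices from the last $m$ blocks, and run this rule backwards from each. Except with probability $TN\beta_0$, the rule is correct at every position when given the real follow-ups. The correct starting choice then yields $X$.

For (c), use the halving strategy [10]: guess the most common value at $t$ among the listed streams that agree with $X_{<t}$. If $X$ is listed, each mistake at least halves the number of such streams. There are then at most $m\log N$ mistakes.

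For a random user, $\lambda_t(x)\ge\lambda_t(X_t)>0$ requires $(x,X_{t+1..t+j})$ to be allowed for every $j\le m$. Apply Lemma 2(b) successively for $j=\ell+1,\dots,m$. □

For typical random users, real-time blocks of size $N\le2^{(1-\epsilon)I}$ thus give $\alpha_t\to1$. When $m=1$, any such obfuscator leaves only $N$ candidate streams, so it shares the fragility of imitating whole sessions. When $\iota_m>0$, the theorem also shows that the look-ahead in Theorem 1 cannot be shortened.

### B. Replacing Look-Ahead by Bandwidth

*Theorem 5:* Consider a user with profile $(H;\iota_1,\dots,\iota_m)$.

(a) Drawing the decoys independently from $\pi_t$, which is a real-time obfuscator, gives

$$\alpha_t\le\big(2^{\Gamma(1)}(1/N+2^{-H})\big)^{1/2}.$$

(b) Let $m=1$, $k\ge2$, $n\ge1$ and $N\ge1+(k-1)n$. There is a real-time obfuscator of block size $N$ whose success probabilities exceed those of the resampling obfuscator of block size $k$ by at most $Tk\,(2^I/n)^{1/2}$.

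*Proof of (a):* Place $X_t$ at a uniform position, and condition on $X_{-t}$. The other blocks are then independent of $(X_t,Z_t)$. Let $w$ be the density of the conditional law of $X_t$ with respect to $\pi_t$, and let $n_x(z)$ be the multiplicity of $x$ in a tuple $z$. The probability that $Z_t=z$ and $X_t=x$ is $\pi_t^{\otimes N}(z)\,n_x(z)w(x)/N$. The optimal success probability is therefore

$$\mathbb E_{\pi_t^{\otimes N}}\max_x\frac{n_xw(x)}N\le\Big(\sum_xw(x)^2\,\frac{\mathbb E\,n_x^2}{N^2}\Big)^{1/2}\le\Big(\big(\tfrac1N+2^{-H}\big)\sum_x\pi_t(x)w(x)^2\Big)^{1/2}.$$

The last sum has mean $\mathbb E\,2^{i(X_t;X_{-t})}$. By the chain rule,

$$i(X_t;X_{-t})=i(X_t;X_{>t})+i(X_{\ge t};X_{<t})-i(X_{>t};X_{<t}).$$

By (2), the first two terms total at most $\delta_1+\sum_j\delta_j=\Gamma(1)$. The mean is thus at most $2^{\Gamma(1)}$, and Jensen's inequality concludes.

*Proof of (b):* We first describe an ideal process. Run the resampling obfuscator with block size $k$, and let $\phi_t$ be the law of $X_t$ given $Z_{<t}$. Place each decoy of $Z_t$ at a uniform position in its own list of length $n$, and fill the other positions independently from $\phi_t$. Send the set consisting of $X_t$ and all list entries.

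This set is the union of $Z_t$ and fresh samples from $\phi_t$. The sets sent can therefore be simulated from $Z$, and give the adversary no additional advantage.

Equivalently, step $t$ first draws the lists given $(Z_{<t},X_{t+1})$. It then draws $Z_t$ given the lists and $(Z_{<t},X_t,X_{t+1})$.

The real obfuscator changes only the first draw: it samples all list entries from $\phi_t$. It sends the set immediately, and makes the second draw privately when $X_{t+1}$ arrives. It is thus real-time. On histories that the ideal process cannot produce, it sends arbitrary blocks containing the real query.

For $t<T$, (3) and Bayes' rule give

$$w(x):=\frac{\rho_t(x)}{\phi_t(x)}=\frac{P(X_{t+1}\mid X_t=x)}{P(X_{t+1}\mid Z_{<t})}\le2^{I-i(X_{t+1};Z_{<t})},$$

and $w=1$ for $t=T$. Hence $\mathbb E\max_xw(x)\le2^I$ in the ideal process.

An ideal list has density $\frac1n\sum_rw(x_r)$ with respect to $\phi_t^{\otimes n}$. The variance of this density is at most $\max_xw(x)/n$, as in the soft-covering argument [11]. The expected total variation distance between an ideal list and a real one is therefore at most $\frac12(2^I/n)^{1/2}$. Couple the two processes until their first disagreement, and sum over the $T(k-1)$ lists. □

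We can now read off Table I. For $m=1$, we have $\Gamma(1)=2I$ and $N^*=\lceil H/I\rceil-2\ge H/(3I)$.

- The entries $1$ come from Theorem 4, and the entries $0$ from Theorem 5(a).
- The entry $1/N$ comes from Theorem 1.
- The upper bounds $O(I/H)$ come from Theorem 1 with block size $N^*$ and padding, and from Theorem 5(b) with $k=N^*$. They are trivial if $N^*=1$.
- The lower bounds $\Omega(I/H)$ come from Theorem 3(b) with $\gamma=\epsilon I/H$.

## VI. Discussion

### A. Other Approaches to Correlated Queries

The closest work on streams is ON-OFF privacy [12], where a Markov user hides requests inside sets and may know a window of future requests. It requires the transcript to be independent of the protected requests, so protecting all of them forces the user to download everything. The games of [5] tolerate leakage and bound the probability of a correct guess, which is what makes small blocks possible.

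He et al. [4] study chaff trajectories for a Markov user, against an adversary who picks one trajectory out of $N$. Theorem 4 gives conditions under which every real-time block obfuscator reduces to this situation. It can also be read as extending the intersection attack of [2] from random decoys to arbitrary ones. Mohammadi and Habernal [13] bound the leakage of one fixed secret over several prompts. Their mechanisms replace the real prompt, whereas a block must contain it.

### B. Knockoffs and Counting Inequalities

Knockoffs were developed for variable selection, where they are only useful if they differ from the original variables. Theorem 1 shows that sequential multiple knockoffs do so when $H-\Gamma(N)$ is large. Theorem 2 shows that, for random users with $\Gamma(N)>H$, no construction makes all $N$ copies distinct with probability tending to one at every position. We are not aware of an earlier statement of this threshold.

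Taking conditionally independent copies and tracking relative entropy is also the principle behind the entropy approach to Sidorenko's conjecture [14], from which we borrow. Lemma 1 applies it sequentially and pointwise, which gives tail bounds that do not degrade along the stream.

### C. Future Work

Three questions remain open.

1) For $m\ge2$, the worst-case block size needed for a nontrivial real-time guarantee on every query lies between $2^{I}$ and $2^{\Gamma(1)}$, up to subexponential factors. We determine the exponent only for $m=1$. We also do not treat the critical case $\Gamma(N)=H$.
2) Our obfuscators need the exact user distribution, and we make no claim about their running time. Their behavior with an estimated model is not known.
3) The profiles of real search and DNS traffic should be measured. The second bound of Theorem 1 and the confusability in Theorem 4 indicate which quantities to estimate.

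## VII. Conclusion

We studied whether each query of a Markov stream can remain hidden after all the others are revealed. In the worst case and for large entropy, blocks of $N$ queries give the ideal guarantee when $\Gamma(N)<H$ and fail to give it when $\Gamma(N)>H$. Beyond this threshold, subexponential bandwidth gains only a factor depending on the order of the chain. The positive result needs a look-ahead of $m$ queries, which queued or scheduled traffic can provide. Interactive search cannot provide it, and there the worst-case cost of future-proof obfuscation is exponential in the information that neighboring queries share.
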